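# Explicit Partition Expanders and Derandomized Learning of Functions with Communication Protocols

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A graph is a $(K,\delta)$-*partition expander* if, however its vertices are colored with $K$ colors, the colors at the ends of a random edge are $\delta$-close to independent. Gavinsky and Pudlák showed that random graphs have this property at degree $O(\delta^{-2}\log K)$, and asked for an explicit construction. Eigenvalue bounds give only degree $O(K/\delta^2)$. We construct strongly explicit partition expanders of degree $O(\delta^{-4}\log^2K)$ on $N$ vertices, whenever $\log K$ and $1/\delta$ are at most a fixed power of $\log N$. In this range we obtain an explicit pseudorandom generator for $k$-bit simultaneous message protocols on $n$-bit inputs, with constant error and seed length $n+O(\log k)$. The second term is optimal up to a constant factor.

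The edges of our graphs also form *uniform training sets* in the Always Approximately Correct model of Sitharam and Straney. We give a deterministic polynomial time algorithm that learns any $N\times N$ Boolean matrix with a $c$-bit probabilistic protocol, to error $\epsilon$, from a fixed set of $N\cdot\mathrm{poly}(2^c/\epsilon)$ entries, provided $\log N\ge\mathrm{poly}(2^c/\epsilon)$. It tolerates adversarial errors in these entries, and also applies to matrices of low rank over $\mathbb F_2$.

*AMS Classification:* 68Q32, 68Q11, 05C48

*Keywords:* Partition expanders, deterministic learning, uniform training sets, simultaneous messages, pseudorandom generators, zig-zag product

## 1. Introduction

Sitharam and Straney [15] asked when one deterministic set of queries suffices to learn every Boolean function in an approximation class, and how quickly such a set can be found. They gave answers for functions approximable by a subgroup or a transversal of characters. They also observed that a function with a probabilistic communication protocol is approximable by combinatorial rectangles. Their closing problems ask for results about these functions, about arbitrarily small error, and about noise.

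We address these three questions by constructing a sparse set of pairs that two players cannot tell from the set of all pairs, when each sends one short message to a referee. The construction is the main result of this paper.

### 1.1. Background

Let the players hold $x$ and $y$ from a set of size $N$, and let each send one of $K=2^k$ messages. Impagliazzo, Nisan and Wigderson [9] showed that a random edge of an expander is a good substitute for a random pair. For simultaneous messages, an optimal eigenvalue bound gives error $\delta$ at degree $O(K/\delta^2)$. Extractors [12] likewise cost order $k$ random bits beyond those needed to choose $x$.

Both methods also fool protocols in which the first player speaks to the second, and any such method needs degree $\Omega(K)$. Indeed, the first player can send the class of $x$ in a balanced partition into $K$ classes, and the second can check whether $y$ has a neighbor in that class.

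Gavinsky and Pudlák [5] discovered that simultaneous messages behave differently. They introduced partition expanders, showed that a random graph of degree $O(\delta^{-2}\log K)$ is one when $N\ge K^2$, and proved a nearly matching lower bound. They left the explicit construction open, with degree $O(\log K)$ as the target, and mentioned the zig-zag product [14] as a possible route. To our knowledge, no explicit construction of degree $K^{o(1)}$ has been given.

The same exponential loss occurs in learning. Heiman, Schechtman and Shraibman [7] recover a matrix from its entries on an expander whose degree is polynomial in the $\gamma_2$ norm of the matrix. For rank $k$ over $\mathbb F_2$, that norm can be exponential in $k$. For a $c$-bit probabilistic protocol, first reducing the error to $\epsilon$ leads to degree $2^{O(c\log(1/\epsilon))}$.

### 1.2. Model and Questions

In the Always Approximately Correct (AAC) model [15], the learner is deterministic, makes membership queries, and must always return a hypothesis close to the target under the uniform distribution. Our targets are Boolean functions on $G\times G$, where $|G|=N$. The reader may take $G$ to be a finite Abelian group, although we use no group structure. We consider three questions.

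- Can a training set of size $N\cdot\mathrm{poly}(k)$ be written down explicitly?
- Can the same set serve all referees?
- Can a hypothesis be computed from it in polynomial time, even if some answers are wrong?

### 1.3. Results and Significance

We prove three sets of results.

**(1)** If $\log N\ge C(k/\delta)^{14}$, there is a $(2^k,\delta)$-partition expander on $N$ vertices of degree at most $2^{18}k^2/\delta^4$, whose neighbors are computable in time polynomial in $\log N$ (Theorem 1). This is an exponential improvement on the eigenvalue bound. It falls short of random graphs in two respects: the degree is the square of theirs, and $\log K$ is limited to a power of $\log N$.

A single zig-zag product would need an inner partition expander on $\mathrm{poly}(K)$ vertices. That is the original problem again, and exhaustive search for it takes time exponential in $K$. Our main tool is instead a graph that spends $r$ random symbols and appears, to the referee, to refresh $r^2$ symbols (Lemma 2). We store the edge label of a given graph in those $r^2$ symbols and take a zig-zag product. This shortens the label, and the step can be repeated.

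Several ingredients have known sources. The counting in Lemma 1 is of the kind used for the generalized addressing function [1, 13]; see also [2]. Letting the vertices run through all small gadgets, so that no good one has to be found, is in the spirit of Justesen [10]. Reusing parts of a seed in a hybrid argument goes back to Nisan and Wigderson [11].

**(2)** The edges form a uniform training set for every class approximable in the sup norm by mixtures of protocols with a given referee. A deterministic polynomial time learner attains any desired error in the above range, up to a constant multiple of the approximation error and the noise rate (Theorem 2). This covers probabilistic protocols, thresholds of rectangles, and low rank over $\mathbb F_2$ (Corollary 1).

**(3)** We obtain a generator with seed length $n+2\log k+4\log(1/\delta)+18$ for two players with $n$-bit inputs, and a generator for many players (Theorem 3). We also show that the quadratic dependence on $k$ is nearly tight for our graphs (Proposition 3).

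### 1.4. Organization

Section 2 fixes notation. Section 3 builds the main tool. Sections 4, 5 and 6 prove the three sets of results, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1. Graph theoretic preliminaries

Logarithms are to base 2, $[D]=\{1,\dots,D\}$, and $G$ is identified with $[N]$. Throughout, $k\ge1$ is an integer and $0<\delta\le1/2$.

**Definition 1** *A graph of degree $d$ on a finite set $V$ is a permutation $\rho$ of $V\times\Sigma$, where $\Sigma$ is a set of $d$ labels. It has one edge $(x,y)$ for each $(x,s)\in V\times\Sigma$, where $\rho(x,s)=(y,s')$. For $M:V\times V\to\mathbb R$, we write $\mathbb E_\rho M$ for the average of $M$ over the edges and $\mathbb EM$ for its average over $V\times V$.*

This is the rotation map description [14] of a regular bipartite multigraph. Adding the reverse of each edge gives an undirected multigraph of degree $2d$. Repeating edges multiplies the degree by any integer without changing $\mathbb E_\rho$; we call this *padding*.

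**Proposition 1** *For all $q,\tau\ge1$ there is a graph $\rho$ of degree $8^\tau$ on $\mathbb Z_q^2$, with symmetric adjacency matrix and computable in time $\mathrm{poly}(\tau,\log q)$, with the following property. If $M(x,y)=\langle\alpha_x,\beta_y\rangle$ for real vectors $\alpha_x,\beta_y$, then*
$$|\mathbb E_\rho M-\mathbb EM|\le 2^{-\tau/6}\max_x\|\alpha_x\|\max_y\|\beta_y\|.$$

**Proof.** The Gabber–Galil graph on $\mathbb Z_q^2$ is given by four explicit affine bijections and their inverses. Its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (see [4] and [8, Theorem 8.2]). Take its $\tau$-th power and note that $(5\sqrt2/8)^6<1/2$. Apply the eigenvalue bound to each coordinate of the vectors, and sum using Cauchy–Schwarz. □

### 2.2. The Tests, the Classes and the Model

**Definition 2** *A $k$-bit referee is a function $F:\{0,1\}^k\times\{0,1\}^k\to[0,1]$. An $F$-test is a function $M(x,y)=F(a(x),b(y))$, where $a$ and $b$ are arbitrary maps into $\{0,1\}^k$. A graph $\rho$ is a $(2^k,\delta)$-partition expander if $|\mathbb E_\rho M-\mathbb EM|\le\delta$ for every $k$-bit referee $F$ and every $F$-test $M$.*

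Equivalently, the laws of $(a(x),b(y))$ on a random edge and on a random pair are within statistical distance $\delta$. Every $F$-test can be written as
$$M(x,y)=\langle e_{a(x)},F(\cdot,b(y))\rangle, \tag{1}$$
where the first vector is a standard basis vector and the second has norm at most $2^{k/2}$.

Most of our argument examines a test only on small rectangles. The learner will exploit this, so we record it in a definition.

**Definition 3** *A function $M:T\times T'\to[0,1]$ is $m$-local for $F$ if its restriction to each rectangle with sides of size at most $m$ is a convex combination of $F$-tests on that rectangle.*

An $F$-test is $m$-local for every $m$. The $m$-local functions are closed under convex combinations. They are also closed under substitutions $M(\xi(\cdot),\zeta(\cdot))$, for arbitrary maps $\xi$ and $\zeta$.

**Definition 4** *For a Boolean referee $F$ and $\eta\ge0$, the class $C^{G,F}_\eta$ consists of those $f:G\times G\to\{0,1\}$ that are within $\eta$ in the sup norm of a convex combination of $F$-tests.*

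Thus $f\in C_\eta^{G,F}$ means that some random $F$-test $f_0$ satisfies $\Pr[f_0(x,y)\ne f(x,y)]\le\eta$ at every point. A *uniform training set* is a multiset of queries that does not depend on the target. Describing an $F$-test takes up to $2kN$ bits, so we call a learner efficient if it runs in time polynomial in $N$.

## 3. Refreshing Many Symbols with Few

Fix a $k$-bit referee $F$ and integers $D,L\ge2$. We begin with a single symbol from $[L]$, accompanied by a *pointer* from $[D]$.

Let $\Pi$ be the set of arrays $\pi=(\pi_{p,p'})_{p,p'\in[D]}$ of permutations of $[L]$. For a function $M$ on $([D]\times[L])^2$, put
$$\Delta_\pi(M)=\mathbb E_{p,p',x}\,M\big((p,x),(p',\pi_{p,p'}(x))\big)-\mathbb EM .$$

**Lemma 1** *For uniform $\pi\in\Pi$ we have $\mathbb E_\pi\max_M|\Delta_\pi(M)|\le2\sqrt{k/D}$, where $M$ ranges over the convex combinations of $F$-tests.*

**Proof.** By linearity the maximum is attained at an $F$-test. There are at most $T=2^{2kDL}$ of these. Fix one, and let $X=D^2L\,\Delta_\pi(M)$. This is a sum of $D^2L$ terms in $[0,1]$, minus its mean.

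Reveal the values $\pi_{p,p'}(x)$ one at a time. Suppose $y$ and $y'$ are two possibilities for the next value. Composing $\pi_{p,p'}$ with the transposition of $y$ and $y'$ is a bijection between the two sets of completions, and it changes only two terms of the sum. Hence each increment of the Doob martingale lies, given the past, in an interval of length 2. Hoeffding's lemma gives $\mathbb Ee^{\sigma X}\le e^{\sigma^2D^2L/2}$ for all real $\sigma$.

The expected maximum of $|X|$ over at most $T$ tests is therefore at most $\sqrt{2D^2L\ln(2T)}$. Since $\ln(2T)\le2kDL$, dividing by $D^2L$ proves the lemma. □

The maximum is inside the expectation. Thus both players may know $\pi$, as long as the referee is fixed.

Now arrange $r^2$ symbols in a square. The first player's pointers will index its rows, and the second player's pointers its columns. Let
$$U=[D]^r\times[L]^{r\times r},\qquad \Phi=\Pi^{r\times r}.$$
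For a *key* $\phi=(\phi^{ij})\in\Phi$, define a graph $H_\phi$ of degree $D^r$ on $U$ by
$$H_\phi\big((p,x),p'\big)=\big((p',y),p\big),\qquad y_{ij}=\phi^{ij}_{p_i,p'_j}(x_{ij}). \tag{2}$$
This is a permutation, since $x$ can be recovered from $p$, $p'$ and $y$.

**Lemma 2** *Suppose that for each $\phi\in\Phi$ the function $M_\phi:U\times U\to[0,1]$ is $DL$-local for $F$. Then*
$$\Big|\mathbb E_\phi\big[\mathbb E_{H_\phi}M_\phi-\mathbb EM_\phi\big]\Big|\le2r^2\sqrt{k/D}.$$

**Proof.** For a set of cells $I\subseteq[r]^2$, define a distribution $\mu_I$ as follows. Choose $\phi,p,p',x$ uniformly and independently. For $c\in I$ choose $y_c$ uniformly and independently, and for $c\notin I$ define $y_c$ by (2).

Let $E_I$ be the mean of $M_\phi((p,x),(p',y))$ under $\mu_I$. We must bound $|E_\emptyset-E_{[r]^2}|$. It suffices to prove that
$$|E_I-E_{I\cup\{(i,j)\}}|\le2\sqrt{k/D}\qquad\text{for }(i,j)\notin I. \tag{3}$$

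Let $\omega$ consist of the following data:

- the arrays $\phi^c$ for $c\ne(i,j)$;
- all pointers except $p_i$ and $p'_j$;
- both $x_c$ and $y_c$, for $c\in I$;
- the symbol $x_c$, for each $c\notin I$ outside row $i$;
- the symbol $y_c$, for each $c\notin I$ in row $i$ other than $(i,j)$.

Write $\pi=\phi^{ij}$. Given $\phi,p,p'$, the pairs $(x_c,y_c)$ are independent, and each of $x_c$ and $y_c$ is uniform. So under both distributions in (3), $\omega$ is uniform and independent of $(\pi,p_i,p'_j,x_{ij},y_{ij})$.

*Claim: Once $\omega$ is fixed, $(p,x)$ is a function of $(p_i,x_{ij})$, and $(p',y)$ is a function of $(p'_j,y_{ij})$. These functions are the same under both distributions.*

The only symbols of $x$ in question belong to cells $c=(i,j')\notin I$ with $j'\ne j$. For these,
$$x_c=\big(\phi^c_{p_i,p'_{j'}}\big)^{-1}(y_c),$$
and everything on the right except $p_i$ is part of $\omega$. The only symbols of $y$ in question belong to cells $c=(i',j')\notin I$ with $i'\ne i$. For these,
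$$y_c=\phi^c_{p_{i'},p'_{j'}}(x_c),$$
and everything on the right is part of $\omega$, except $p'_j$ when $j'=j$. This proves the claim.

Substituting the two functions into $M_\phi$ gives a function $M_{\omega,\pi}$ on $([D]\times[L])^2$. By locality it is a convex combination of $F$-tests. The difference in (3) equals $\mathbb E_\omega\mathbb E_\pi\Delta_\pi(M_{\omega,\pi})$, so (3) follows from Lemma 1. □

## 4. Constructing Partition Expanders

Lemma 2 needs a random key that is common to the two players. We read it from a vertex of the graph whose degree is to be reduced. That graph then also takes care of refreshing the key.

Keep the notation of Section 3. Let $\rho$ be a graph on $V$ with label set $[L]^{r\times r}$, and let $\kappa:V\to\Phi$ take every value equally often. We define a graph $\rho'$ of degree $D^{2r}$ on $V\times U$. Given a vertex $(v,u_0)$ and a label $(s,t)\in[D]^r\times[D]^r$, perform three steps.

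(a) Let $(u_1,s')=H_{\kappa(v)}(u_0,s)$.

(b) Write $u_1=(p,x)$, let $(v',x')=\rho(v,x)$, and put $u_2=(p,x')$.

(c) Let $(u_3,t')=H_{\kappa(v')}(u_2,t)$.

The output is the vertex $(v',u_3)$ and the label $(s',t')$. Each step is invertible, so $\rho'$ is a graph. Every edge of $\rho'$ projects to an edge $(v,v')$ of $\rho$.

Let $B(v)$ consist of $v$ and the vertices joined to $v$ by an edge of $\rho$ in either direction. For a function $M$ on $(V\times U)^2$, put
$$\overline M(v,v')=\mathbb E_{u,u'}M((v,u),(v',u')).$$

**Lemma 3** *Suppose that for every $v\in V$ the restriction of $M$ to $(B(v)\times U)^2$ is $DL$-local for $F$. Then*
$$|\mathbb E_{\rho'}M-\mathbb E_\rho\overline M|\le4r^2\sqrt{k/D}.$$

**Proof.** We first replace step (c) by an independent uniform choice of $u_3$. Steps (a) and (b) define a bijection $(v,u_0,s)\mapsto(v',u_2,s')$. Hence $(v',u_2,s',t)$ is uniform, and the starting vertex is a function $\xi(v',u_2,s')$ with value in $B(v')\times U$. Define
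$$M_\phi(u_2,u_3)=\mathbb E_{s',\;v'\in\kappa^{-1}(\phi)}\,M\big(\xi(v',u_2,s'),(v',u_3)\big).$$
This is an average of substitutions into $DL$-local functions, so it is $DL$-local. The mean of $M$ is $\mathbb E_\phi\mathbb E_{H_\phi}M_\phi$ before the replacement and $\mathbb E_\phi\mathbb EM_\phi$ after it. By Lemma 2 these differ by at most $2r^2\sqrt{k/D}$.

Next we replace step (a) by an independent uniform choice of $u_1$. Step (b) makes $v'$ a function $\zeta(v,u_1)$ with value in $B(v)$. Applying Lemma 2 to
$$M'_\phi(u_0,u_1)=\mathbb E_{u_3,\;v\in\kappa^{-1}(\phi)}\,M\big((v,u_0),(\zeta(v,u_1),u_3)\big)$$
shows that the mean again changes by at most $2r^2\sqrt{k/D}$.

After both replacements, $(v,v')$ is a uniform edge of $\rho$, and $u_0,u_3$ are uniform and independent of it and of each other. The mean is then $\mathbb E_\rho\overline M$. □

We now iterate, starting from an ordinary expander.

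**Parameters.** Let $\tau=6(k+\lceil\log(4/\delta)\rceil)$. Let $R$ be the least power of two with $R^2\ge3\tau$, and let $D_1$ be the least power of two with $D_1\ge2^8k/\delta^2$. For each power of two $r$, put $D_r=r^6D_1$, and let $L_r$ be the least power of two with $L_r^{\,r}\ge D_{2r}^4$.

For $r=1,2,4,\dots,R$, let $U_r$ and $\Phi_r$ be the sets of Section 3 with parameters $r,D_r,L_r$. With $r$ ranging over these values, put
$$Z=\prod_r|\Phi_r|,\qquad W=\prod_r|U_r|,\qquad m=\max_rD_rL_r .$$

To estimate these numbers, write $\theta=k/\delta\ge2$. Then $\tau$ and $R^2$ are $O(\theta)$, and $D_r=O(r^6\theta^2)$. Since $(64r^6)^{4/r}$ is bounded, we have $L_r\le2D_{2r}^{4/r}=O(\theta^{8/r})$. Therefore
$$\log|\Phi_r|\le r^2D_r^2L_r\log L_r=O(r^{14}\theta^{4+8/r}\log\theta),\qquad \log|U_r|=O(r^2\log\theta).$$
Treating $r\le2$ and $r\ge4$ separately, we obtain
$$\log Z=O(\theta^{13}\log\theta),\qquad\log W=O(\theta\log\theta),\qquad m=O(\theta^{10}). \tag{4}$$

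Assume $\log N\ge C\theta^{14}$ for a sufficiently large absolute constant $C$, and let $q=Z\lfloor\sqrt{N/W}/Z\rfloor$. By (4),
$$1\ge\frac{q^2W}{N}\ge1-2Z\sqrt{W/N}\ge1-\frac{\delta}{12}. \tag{5}$$

**The graphs.** Let $\rho_{2R}$ be the graph of Proposition 1 on $V_{2R}=\mathbb Z_q^2$. We call it the *base graph*. For $r=R,R/2,\dots,1$ we define a graph $\rho_r$ of degree $D_r^{2r}$ on $V_r=V_{2r}\times U_r$. Every vertex thus has a *base point* $z=(z_1,z_2)\in\mathbb Z_q^2$.

The degree of $\rho_{2r}$ is a power of two, and it is at most $L_r^{r^2}$. For $r=R$ this holds because $8^\tau\le2^{R^2}$. For $r<R$ the degree is $D_{2r}^{4r}$, and it holds by the choice of $L_r$. Pad $\rho_{2r}$ to degree $L_r^{r^2}$.

Number the elements of $\Phi_r$ from zero, and give each vertex of $V_{2r}$ the key numbered $z_1\bmod|\Phi_r|$. Since $|\Phi_r|$ divides $q$, all keys occur equally often. Let $\rho_r$ be the graph defined by steps (a)–(c).

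Call a function $M:V_r\times V_r\to[0,1]$ *admissible for $F$* if, for every $z\in\mathbb Z_q^2$, it is $m$-local for $F$ on $B_z\times B_z$. Here $B_z$ is the set of vertices whose base point is $z$ or a neighbor of $z$ in the base graph. Every $F$-test is admissible.

For a function $M$ on $V_1\times V_1$, let $\mathbb E_0M$ be its mean when the two base points form a uniform edge of the base graph and all other coordinates are independent and uniform.

**Proposition 2** *Let $M$ be a function on $V_1\times V_1$.*

*(i) If $M$ is admissible for some $k$-bit referee, then $|\mathbb E_{\rho_1}M-\mathbb E_0M|\le\delta/2$.*

*(ii) If $M(x,y)=\langle\alpha_x,\beta_y\rangle$, then $|\mathbb E_0M-\mathbb EM|\le2^{-k}(\delta/4)\max_x\|\alpha_x\|\max_y\|\beta_y\|$.*

**Proof.** (i) Every edge of $\rho_{2r}$ projects to an edge of the base graph. So if $v\in V_{2r}$ has base point $z$, then $B(v)\times U_r\subseteq B_z$. An admissible function on $V_r\times V_r$ therefore satisfies the hypothesis of Lemma 3. Its average $\overline M$ is admissible on $V_{2r}\times V_{2r}$, by closure under substitutions and convex combinations.

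Apply Lemma 3 for $r=1,2,4,\dots,R$ in turn. The total error is at most
$$\sum_r4r^2\sqrt{k/D_r}=4\sqrt{k/D_1}\,\sum_r\frac1r\le8\sqrt{k/D_1}\le\frac\delta2 .$$

(ii) Average the vectors over all vertices with a given base point. This does not increase their maximum norms. Now apply Proposition 1, noting that $2^{-\tau/6}\le2^{-k}\delta/4$. □

**Theorem 1** *There is an absolute constant $C$ such that, whenever $\log N\ge C(k/\delta)^{14}$, there is a $(2^k,\delta)$-partition expander $\rho$ on $[N]$ whose degree is a power of two and at most $2^{18}k^2/\delta^4$. One deterministic algorithm, given the parameters and $(x,s)$, computes $\rho(x,s)$ in time polynomial in $\log N$.*

**Proof.** Identify $V_1$ with the first $q^2W$ elements of $[N]$. Let $\rho$ agree with $\rho_1$ there, and put $\rho(x,s)=(x,s)$ elsewhere. The degree is $D_1^2\le2^{18}k^2/\delta^4$.

Let $M$ be an $F$-test. By Proposition 2 and (1), its mean on the edges of $\rho_1$ is within $3\delta/4$ of its mean on $V_1\times V_1$. By (5), including the remaining vertices changes the first mean by at most $\delta/12$ and the second by at most $\delta/6$. The total is at most $\delta$.

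Vertices are decoded by mixed radix arithmetic, and permutations by the factorial number system. By (4), each key is a table of $O(\log N)$ bits. An evaluation of $\rho_r$ consists of two evaluations of (2) and one evaluation of $\rho_{2r}$. There are $1+\log R$ levels, so the time is polynomial in $\log N$. □

**Remark.** The exclusive or of two Boolean tests with $k$-bit referees is a test with a $2k$-bit referee. So two such tests that agree on the edges of a $(2^{2k},\delta)$-partition expander differ on at most a $\delta$ fraction of all pairs. This holds even if their referees are different and unknown.

## 5. Learning the Class $C_\eta^{G,F}$

The preceding remark does not give an efficient learner, since there can be exponentially many tests to try. However, Proposition 2(i) holds for all admissible functions, and these form a polytope with a short description. Optimizing over it, as in linear programming decoding [3], recovers the target over the edges of the base graph. The method of [7] then extends it to all pairs.

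**Theorem 2** *Let $\log N\ge C(2k/\delta)^{14}$. There is a uniform training set $S\subseteq G\times G$ of size $O(Nk^2/\delta^4)$, depending only on $N,k,\delta$, and a deterministic algorithm with the following property. It is given a Boolean $k$-bit referee $F$ and answers $\ell:S\to\{0,1\}$. If the answers differ from some $f\in C_\eta^{G,F}$ on at most a $\nu$ fraction of $S$, it outputs a hypothesis that differs from $f$ on at most a fraction*
$$8\nu+10\eta+5\delta$$
*of $G\times G$. The running time, including the construction of $S$, is polynomial in $N$.*

**Proof.** Put $K=2^k$. Carry out the construction of Section 4 with $2k$ in place of $k$, and let $S$ be the multiset of edges of $\rho_1$. Until the last step of the algorithm, all functions are on $V_1\times V_1$.

Let $\mathcal K$ be the set of $[0,1]$-valued functions of the form $\langle\alpha_x,\beta_y\rangle$ with $\|\alpha_x\|^2,\|\beta_y\|^2\le K$. By (1), it contains all $F$-tests. The algorithm has three steps.

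1. Among the functions $g$ admissible for $F$, find one that minimizes $\mathbb E_{\rho_1}|g-\ell|$.
2. Find $g'\in\mathcal K$ that minimizes $\mathbb E_0|g'-g|$ to within $\delta/2$.
3. Output the function that is 1 where $g'>1/2$, and 0 at all other points of $G\times G$.

*Running time.* Each set $B_z$ has at most $(8^\tau+1)W=2^{O(\theta\log\theta)}$ elements. By (4), admissibility concerns at most $N2^{O(\theta^{12})}$ rectangles. Each carries at most $2^{2km}=2^{O(\theta^{11})}$ tests. Introduce one variable for each value of $g$, and one for the weight of each test on each rectangle. The objective is linear because $\ell$ is Boolean. So step 1 is a linear program of size polynomial in $N$.

Step 2 minimizes a convex Lipschitz function over Gram matrices. These are the positive semidefinite matrices of order $2|V_1|$ with diagonal entries at most $K$ and off-diagonal block in $[0,1]$. This convex body has polynomial diameter, and contains the ball of radius $1/2$ about $I+\frac12\mathbf 1\mathbf 1^{T}$. The ellipsoid method [6] therefore finds the required feasible point in polynomial time.

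*Error.* Let $f_0$ be any $F$-test, and put $e=\mathbb E_{\rho_1}|f_0-\ell|$. Since $f_0$ is feasible in step 1, we have $\mathbb E_{\rho_1}|g-f_0|\le2e$.

Because $f_0$ is Boolean, $|g-f_0|=f_0+g(1-2f_0)$, which is affine in $g$. It follows that $|g-f_0|$ is admissible for the $2k$-bit referee
$$F'\big((a_1,a_2),(b_1,b_2)\big)=|F(a_1,b_1)-F(a_2,b_2)|.$$
Proposition 2(i) gives $\mathbb E_0|g-f_0|\le2e+\delta/2$. Since $f_0$ is also feasible in step 2,
$$\mathbb E_0|g'-f_0|\le2(2e+\delta/2)+\delta/2=4e+3\delta/2 .$$

Now write $|g'-f_0|=f_0+g'(1-2f_0)$. As in (1), each of $f_0$ and $1-2f_0$ is an inner product of vectors of norms at most $1$ and $\sqrt K$. Taking tensor products, $g'(1-2f_0)$ is an inner product of vectors of norms at most $\sqrt K$ and $K$. Proposition 2(ii), with $2k$ in place of $k$, gives
$$\mathbb E|g'-f_0|\le4e+\frac{3\delta}2+\frac{\delta}{4K^2}\big(K^{1/2}+K^{3/2}\big)\le4e+2\delta .$$

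Finally, let $f_0$ be the random test that approximates $f$. The expectation of $e$ is at most $\nu+\eta$, and that of $\mathbb E|f_0-f|$ is at most $\eta$. Hence $\mathbb E|g'-f|\le4\nu+5\eta+2\delta$. Rounding at most doubles this error. By (5), the pairs outside $V_1\times V_1$ add less than $\delta$. □

Call $f$ a *threshold of rectangles of weight $\Gamma$* if there is a sum $\sum_ic_i1_{A_i\times B_i}$, with $\sum_i|c_i|\le\Gamma$, that is at least $1$ where $f=1$ and at most $-1$ where $f=0$. This is the kind of approximation in [15, Proposition 1].

**Corollary 1** *Let $0<\epsilon\le1/2$. Each class below is efficiently AAC learnable, with error at most $\epsilon+8\nu$ when a $\nu$ fraction of the answers is wrong, from a uniform training set of the stated size.*

*(i) Matrices of rank at most $k$ over $\mathbb F_2$: size $O(Nk^2\epsilon^{-4})$.*

*(ii) Thresholds of rectangles of weight $\Gamma$: size $O(N\Gamma^4\epsilon^{-4}\log^2(1/\epsilon))$.*

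*(iii) Functions with an interactive public-coin protocol of $c$ bits and error $1/3$: size $O(N2^{4c}\epsilon^{-4}\log^2(1/\epsilon))$.*

*Here $\log N$ is assumed to be at least a fixed polynomial in $k/\epsilon$, $\Gamma/\epsilon$ and $2^c/\epsilon$ respectively.*

**Proof.** We apply Theorem 2 with $\delta=\eta=\epsilon/15$.

(i) These matrices are the $F$-tests for the inner product modulo 2.

(ii) Draw $t=\lceil2\Gamma^2\ln(1/\eta)\rceil$ indices independently, with probabilities proportional to $|c_i|$. For each index, the first player sends $\mathrm{sign}(c_i)1_{A_i}(x)$ and the second sends $1_{B_i}(y)$. The referee accepts if the sum of the $t$ products is positive. Each product lies in $[-1,1]$, and its mean has the correct sign and absolute value at least $1/\Gamma$. By Hoeffding's inequality the error at each point is at most $e^{-t/(2\Gamma^2)}\le\eta$. The referee does not depend on $f$, and $k=2t$ bits suffice.

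(iii) For fixed coins, the protocol partitions $G\times G$ into at most $2^c$ rectangles. Give them the coefficient $3$ or $-3$ according to the output, and average over the coins. This exhibits $f$ as a threshold of rectangles of weight $3\cdot2^c$. □

## 6. Related Topics

### 6.1. Lower bounds

The training sets in Corollary 1(i) and (iii) have the optimal dependence on $N$, and they must grow at least linearly in $k$ and $2^c$. To see this, cut the columns into $k$ nearly equal blocks, so that each row splits into $k$ segments. A matrix that is constant on every segment has rank at most $k$, and has a protocol with $\lceil\log k\rceil+1$ bits. Suppose a learner makes at most $Nk/4$ queries and receives only zeros. The unqueried segments cover at least half the matrix, and they may be all zero or all one. So the learner has error at least $1/4$ on some target.

The next proposition gives limits for the graphs themselves.

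**Proposition 3** *Suppose the edges of a graph are divided into pieces, and each vertex on either side meets at most $t$ pieces. Suppose also that at most $1/8$ of all pairs $(x,y)$ meet a common piece. Then the graph is not a $(2^k,1/2)$-partition expander for $k\ge t\lceil\log(8t^2)\rceil$.*

**Proof.** Give the pieces independent random names from $[8t^2]$. Each player sends the names of the pieces at the player's vertex, and the referee accepts if the two lists intersect. Every edge is accepted. A pair with no common piece is accepted with probability at most $1/8$. So for some choice of names, at most $1/4$ of all pairs are accepted. □

Taking single edges as pieces shows that a $(2^k,1/2)$-partition expander of degree $d\le N/8$ has $d=\Omega(k/\log k)$; compare [5].

For the graph of Theorem 1, group the edges by the vertex reached after step (a) of the last level, and let the loops at each vertex outside $V_1$ form one piece. Then $t=D_1=\sqrt d$, and each vertex shares a piece with at most $d$ vertices on the other side. So this graph fails against messages of length $O(\sqrt d\log d)$. For constant $\delta$, our analysis of it is tight up to logarithmic factors.

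### 6.2. Pseudorandom generators

In a simultaneous message protocol with $t$ players, each player holds $n$ bits and sends $k$ bits to the referee. A generator *$\delta$-fools* the protocol if using its output in place of uniform inputs changes the acceptance probability by at most $\delta$. By averaging, it is enough to fool deterministic protocols.

**Theorem 3** *There are generators, computable in time polynomial in $n$, that $\delta$-fool all such protocols with the following seed lengths.*

*(i) For two players and $n\ge C(k/\delta)^{14}$: at most $n+2\log k+4\log(1/\delta)+18$.*

*(ii) For $t$ players, $t$ a power of two, and $n\ge C(t^2k/\delta)^{14}$: at most $n+O(\log t\cdot\log(tk/\delta))$.*

**Proof.** (i) Output a uniform edge of the graph of Theorem 1 with $N=2^n$.

(ii) We use the recursion of [9]. Let $\Omega_0=\{0,1\}^n$, and let $g_0$ be the identity. Let $\Omega_{j+1}$ be the set of edges of the $(2^{tk},\delta/t)$-partition expander on $\Omega_j$ given by Theorem 1. On an edge with ends $v$ and $w$, let $g_{j+1}$ output $(g_j(v),g_j(w))$. Each level adds $O(\log(tk/\delta))$ bits to the seed.

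Let $\epsilon_j$ be the largest statistical distance between the messages of $2^j$ players on the output of $g_j$ and their messages on uniform inputs. Then $\epsilon_0=0$. For $2^{j+1}\le t$, the messages of the two halves are functions of $v$ and of $w$, each with at most $tk$ bits. So $v$ and $w$ may be made independent at a cost of $\delta/t$, and $\epsilon_{j+1}\le2\epsilon_j+\delta/t$. Hence $\epsilon_{\log t}\le(t-1)\delta/t<\delta$. □

## 7. Open Problems

(1) Reduce the degree in Theorem 1 to $O(\log K)$ for constant $\delta$, as asked in [5]. By Proposition 3, the edges of such a graph cannot be divided into small pieces of minimum degree much larger than $\log\log K$. Our counting argument relies on dense pieces, so a different method seems to be needed.

(2) Extend Theorem 1 to $K=N^{\Omega(1)}$. We have not optimized the exponent 14. However, Lemma 1 is useful only when $D>k$, and a key then has more than $k^2$ bits. So the present construction cannot go beyond $k=\sqrt{\log N}$.

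(3) The training set of Theorem 2 does not depend on the referee, but the algorithm does. Find a polynomial time learner for an unknown referee.

(4) Remove the factor $\log t$ from Theorem 3(ii).
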